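# Barrier Problems from One Factorization — Modified Search Directions and the Optimal Deterministic Superlinear Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang showed that search directions modified to suit an old Cholesky factor solve each barrier problem of a linear program at an asymptotically superlinear rate. We determine the best worst-case rate when the factorization is never renewed. We assume strict primal and dual feasibility and exact arithmetic. Work is counted in passes, each consisting of a product with the constraint matrix, a solve with the old factor, and a product with the transpose. Other arithmetic is not counted.

Let $\gamma\ge1$ be a known bound on the mismatch between the old scaling and the scaling at the solution. Let $\varepsilon$ lie below a fixed negative power of $2\gamma$, and put $L=\ln(1/\varepsilon)$. We give an algorithm that needs no starting point and reaches relative error $\varepsilon$ in
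$$O\Big(\gamma^{2/3}L^{1/3}+\frac{L}{\ln(2+L/\gamma)}\Big)$$
passes, with an absolute constant. Up to a constant factor, no deterministic method has a better bound that holds in all dimensions. For fixed $\gamma$, the optimal number of passes is $(2+o(1))L/\ln L$.

## 1. Introduction

An interior point method approaches the linear program
$$\min\ c^Tx\quad\text{s.t.}\quad Ax=b,\quad x\ge0,\tag{1}$$
with $A\in\mathbb R^{m\times n}$, through a sequence of logarithmic barrier problems. The solution of the problem with parameter $\mu>0$ is characterized by
$$XZe=\mu e,\qquad A^Ty+z=c,\qquad Ax=b,\qquad x,z>0.\tag{2}$$
A Newton step for (2) requires a solve with $A\Theta A^T$, where $\Theta=XZ^{-1}$. Factoring this matrix is expensive, so one would like to keep using a factorization of $A\hat\Theta A^T$ computed for an earlier scaling $\hat\Theta$.

Wang and O'Leary [18] used such a factorization, corrected by rank-one updates, to precondition conjugate gradients. Wang [17] then changed the search direction itself, making selected entries of the scaling proportional to those of $\hat\Theta$. For a compact feasible set, that paper proves that the resulting line search iteration converges to the solution of (2). From a primal feasible start, the convergence is Q-superlinear [17, Theorems 6 and 11].

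The proof of the rate uses the fact that the perturbation vanishes in the limit. It does not say when fast convergence begins, how fast it is, or how many conjugate gradient steps and updates are spent on the way.

We answer these questions for a new algorithm with modified search directions, and show that the answer is optimal. Our unit of work is a *pass*: a product with $A$, a solve with the old factorization, and a product with $A^T$. This is the cost of one preconditioned conjugate gradient step, or of preparing one rank-one update. The only parameter is the *mismatch*
$$\Gamma=\sum_{i=1}^n\left[\frac12\left(\sqrt{\frac{\Theta^*_{ii}}{\hat\Theta_{ii}}}+\sqrt{\frac{\hat\Theta_{ii}}{\Theta^*_{ii}}}\right)-1\right],\tag{3}$$
where $\Theta^*$ is the scaling at the solution of (2). Inside a path-following method, a bound on $\Gamma$ is available in closed form (Theorem 11).

Assume strict primal and dual feasibility, and let $\gamma\ge\max\{\Gamma,1\}$ be known. We prove the following.

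- The algorithm converges globally and Q-superlinearly. Its $j$-th iterate costs at most $13j+25\gamma^{2/3}$ passes, satisfies the linear equations in (2), and has
$$\|XZe/\mu-e\|\le6\gamma\left[1-\Big(\frac{j}{j+2\gamma}\Big)^2\right]^{j/4}$$
for every $j\ge1$ (Theorem 7).
- Every deterministic method that accesses $A$ only through passes obeys a lower bound of the same form, apart from constants and a polynomial prefactor. The hard instances have dimension proportional to the number of passes (Theorem 8).
- For $\varepsilon\le(2\gamma)^{-C_0}$, with $C_0$ an absolute constant, the two bounds determine the worst-case number of passes needed for relative error $\varepsilon$, up to a constant factor. For fixed $\gamma$ and $\varepsilon\to0$, they also determine the leading constant (Theorem 9).

Between passes, the algorithm solves a nonlinear system in the coordinates whose scaling has been updated. We bound that arithmetic separately and make no claim of optimal running time.

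Several lines of work are related to ours. Partial updating of the scaling originates with Karmarkar [11], and Nesterov and Nemirovsky [14] combined it with conjugate gradients. The convergence proof in [17] follows Gill, Murray, Ponceleón, and Saunders [5]. Baryamureeba, Steihaug, and Zhang [1] analyzed low-rank corrections of an old factor. Ek and Forsgren [4] and Gondzio and Sobral [6] studied interior point methods with low-rank Jacobian updates.

Explicit superlinear rates are known for quasi-Newton methods, for example the local rates of Rodomanov and Nesterov [16]. For strongly self-concordant functions, Jin and Mokhtari [8] proved a global BFGS rate $(C/j)^j$ in function values. Their $C$ depends on the error in the initial Hessian approximation and contains a term cubic in the initial gap. Our rate is specific to barrier problems. Its constant is linear in the mismatch, it is informative well before $j$ reaches $\gamma$, and it comes with a matching lower bound.

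The closest work in technique is that of Jiang, Kyng, and Zöcklein [7]. Using the Chen–Harker–Kanzow–Smale function [2, 9], they write a long step as a fixed point equation whose solution has $\ell_1$ norm $O(n)$. We use the same equation, and (3) is essentially their $\ell_1$ quantity. Their bound for plain fixed point iteration amounts to $O(n^2\ln n)$ passes for accuracy $n^{-5}$. For $\gamma=O(n)$, ours is $O(n^{2/3}\ln^{1/3}n)$. Their main algorithm is randomized and much faster on dense problems, but it forms an $n\times n$ projection matrix explicitly and so lies outside our model.

The plain iteration is a form of Peaceman–Rachford splitting [12]; see Pereira and Goulart [15] for connections between splitting and interior point steps. The principle that each step should either make progress or enlarge a low-rank model was used for matrix games by I. Karmarkar, O'Carroll, and Sidford [10]. Our lower bound adapts to a nonlinear equation the resisting oracles that Nemirovsky [13] used for linear systems; see [3] for recent bounds in the linear case. The new ingredients of the upper bound are a ratio test that selects the updates and a truncated potential that controls both their number and the rate.

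Section 2 presents the algorithm, its convergence, its rate, and the lower bound. Section 3 treats the small nonlinear systems. Section 4 places the algorithm inside a path-following method, and § 5 concludes.

### 1.1. Assumptions and Notations

Arithmetic is exact, and throughout we require that

(A1) $A$ has full row rank and $1\le m<n$;

(A2) problem (1) and its dual have strictly feasible points;

(A3) a factorization of $A\hat\Theta A^T$ is available for some positive diagonal matrix $\hat\Theta$.

By (A1) and (A2), system (2) has a unique solution $(x^*,y^*,z^*)$ [19]. The factorization in (A3) also serves every multiple $\kappa\hat\Theta$, so the proportionality factor $\kappa$ of [17] can be absorbed into $\hat\Theta$.

Subscripts denote components and superscripts denote iterates. Norms are Euclidean, $e$ is the all-ones vector, $e_i$ is the $i$-th unit vector, and $X=\mathrm{diag}(x)$. We write $a_+=\max\{a,0\}$ and use $\asymp$ for equality up to absolute constant factors. Scalar functions act componentwise. We put
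$$\phi(v)=\sqrt{1+v^2},\qquad \beta(s)=1-(1+s)^{-2}.$$
For $s>0$, the function $\beta$ is increasing and $\beta(s)\le2s$.

A triple $(x,y,z)$ is *linearly feasible* if $Ax=b$ and $A^Ty+z=c$. It is *strictly feasible* if also $x,z>0$. We measure accuracy by
$$\delta(x,z)=\|XZe/\mu-e\|,\qquad \mathrm{err}(x)=\|(X^*)^{-1}x-e\|.$$

Multiply $x$ by $(\mu\hat\Theta)^{-1/2}$, multiply $z$ and $c$ by $\mu^{-1/2}\hat\Theta^{1/2}$, multiply $y$ and $b$ by $\mu^{-1/2}$, and replace $A$ by $A\hat\Theta^{1/2}$. This preserves $\Gamma$, $\delta$, err, and the number of passes. Unless the original variables are mentioned, we therefore take
$$\mu=1,\qquad\hat\Theta=I.$$

## 2. Modified search directions from one factorization

Associate with a triple the vectors $p=(x-z)/2$ and $q=(x+z)/2$. Each $q\in\mathbb R^n$ belongs to exactly one linearly feasible triple, which one pass computes from
$$AA^Ty=b-A(2q-c),\qquad z=c-A^Ty,\qquad x=2q-z.\tag{4}$$
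Let $R=I-2A^T(AA^T)^{-1}A$. This symmetric orthogonal matrix fixes the null space of $A$ and negates the range of $A^T$. Any two linearly feasible triples therefore satisfy
$$p-p'=R(q-q'),\qquad \|p-p'\|=\|q-q'\|.\tag{5}$$
The conditions $x_iz_i=1$ and $x_i,z_i>0$ are together equivalent to $q_i=\phi(p_i)$. In particular,
$$q^*=\phi(p^*),\qquad \Gamma=\sum_i(q_i^*-1).$$
We first relate the two measures of accuracy.

**Lemma 1.** *A strictly feasible triple with $\delta=\delta(x,z)\le1/2$ has $\mathrm{err}(x)\le3\delta$. The same bound holds for the relative error in $z$.*

*Proof.* Put $\xi_i=\sqrt{x_i/x_i^*}$ and $\zeta_i=\sqrt{z_i/z_i^*}$. Since $x_i^*z_i^*=1$,
$$(p_i-p_i^*)^2-(q_i-q_i^*)^2=-(x_i-x_i^*)(z_i-z_i^*)=(\xi_i-\zeta_i)^2-(\xi_i\zeta_i-1)^2.\tag{6}$$
By (5), these terms sum to zero. Also $|\xi_i\zeta_i-1|\le|x_iz_i-1|$, so $\|\xi-\zeta\|\le\delta$. It follows that $\xi_i\le\sqrt{\xi_i\zeta_i}+|\xi_i-\zeta_i|<2$. The identity $\xi_i^2-1=\xi_i(\xi_i-\zeta_i)+(\xi_i\zeta_i-1)$ now gives the bound for $x$. The argument for $z$ is symmetric. ∎

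The iteration $q\leftarrow\phi(p)$ is slow in coordinates where $|\phi'(p_i)|$ is close to 1. These are the coordinates whose scaling is far from the old one. We collect them in a set $S$, with complement $N$, and enforce their complementarity conditions exactly. For given $q_N$, the *reduced system* is
$$\begin{gathered}Ax=b,\qquad A^Ty+z=c,\\ x_iz_i=1,\ \ x_i>0\quad(i\in S),\qquad x_i+z_i=2q_i\quad(i\in N).\end{gathered}\tag{7}$$
In the original variables, a Newton step for (7) has normal matrix $A\overline\Theta A^T$, where $\overline\Theta_{ii}=x_i/z_i$ on $S$ and $\overline\Theta_{ii}=\hat\Theta_{ii}$ on $N$. Thus part of the scaling is tied to the old one, as in [17]. Our right-hand side and our choice of that part are different.

To *update* an index $i$ means to move it to $S$ and to store $Re_i$ and $(AA^T)^{-1}Ae_i$. This takes one pass.

**Lemma 2.** *System (7) has a unique solution. Once the indices in $S$ have been updated, computing it requires one pass and the solution of a system in $|S|$ unknowns.*

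*Proof.* Up to a shift of $y$, (7) is the optimality system for minimizing
$$(z^*)^Tx-\sum_{i\in S}\ln x_i+\frac12\sum_{i\in N}(x_i-2q_i)^2$$
subject to $Ax=b$. This function is strictly convex and finite at $x^*$, and its level sets are compact because $z^*>0$. Hence the solution exists and is unique.

Apply (4) with $q_S=0$ and the given $q_N$, and call the resulting $p$-vector $p^\circ$. By (5), it remains to solve
$$q_S=\phi(p_S),\qquad\text{where } p_S=p_S^\circ+R_{SS}q_S.\tag{8}$$
The stored vectors then give the whole triple. ∎

### 2.1. The theoretical algorithm

The solution is unknown, so the set $S$ has to be discovered. We move $q_N$ toward $\phi(p_N)$, stop if a component reaches a threshold, and update that index.

A sequence of positive thresholds is *admissible* if
$$\beta(s_j)\,s_j\le s_{j+1}\le s_j\qquad(j\ge0).\tag{9}$$
Every constant positive sequence is admissible.

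**Algorithm 3** (Modified directions with a ratio test).

Initialize $S\leftarrow\emptyset$, $q\leftarrow e$, and $j\leftarrow0$. Repeat the following steps.

1. Solve (7) for $(x,y,z)$, and put $q_i^+=\phi(p_i)$ for $i\in N$.
2. Find the largest $\alpha\in[0,1]$ with $q_i+\alpha(q_i^+-q_i)\le1+s_j$ for all $i\in N$. Set $q_N\leftarrow q_N+\alpha(q_N^+-q_N)$.
3. If $\alpha=1$, output $(x^j,y^j,z^j)=(x,y,z)$ and set $j\leftarrow j+1$.
4. Update every $i\in N$ with $q_i\ge1+s_j$.

An iteration is *full* if $\alpha=1$ and *blocked* otherwise. Each blocked iteration enlarges $S$, so there are finitely many of them. At the start of every iteration, $1\le q_i<1+s_j$ for all $i\in N$.

### 2.2. Convergence analysis

The squared distance from $q_N$ to $q_N^*$ can be as large as $\Gamma^2$, which is too large for our purpose. We subtract the part of it that cannot be removed without crossing the threshold. For $1\le u\le1+s$, let
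$$\psi_i(u,s)=(u-q_i^*)^2-(q_i^*-1-s)_+^2.$$
The *potential* at threshold $s$ is $\Psi=\sum_{i\in N}\psi_i(q_i,s)$. We also use
$$E_i(v)=(v-p_i^*)^2-(\phi(v)-q_i^*)^2,$$
which is nonnegative because $|\phi'|<1$.

**Lemma 4.** *Let $1\le u\le1+s$.*

(a) *We have $\psi_i(u,s)\ge(u-\min\{q_i^*,1+s\})^2$ and $\psi_i(1,s)\le2s(q_i^*-1)$. Moreover, $\psi_i(u,s)$ is nondecreasing in $s$.*

(b) *If $0<s'\le u-1$, then $\psi_i(u,s)\ge(s')^2-2s'(q_i^*-1)$.*

(c) *If $\phi(v)\le1+s$, then $\psi_i(\phi(v),s)\le\big((1+s)^2-1\big)E_i(v)$.*

*Proof.* Put $h=q_i^*-1\ge0$. If $h\le s$, the two inequalities in (a) are immediate. If $h>s$, the first follows by squaring $q_i^*-u=(h-s)+(1+s-u)$, and the second from $\psi_i(1,s)=2sh-s^2$. Monotonicity in $s$ is clear from the definition.

For (b), the right side is negative when $h\ge s'$. When $h<s'$, part (a) gives $\psi_i(u,s)\ge(s'-h)^2$, which suffices.

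For (c), write $v=\sinh t$, $p_i^*=\sinh t^*$, and $1+s=\cosh\theta$ with $\theta>0$. Then $E_i(v)=2\cosh(t-t^*)-2$, and the claim reads
$$\psi_i(\cosh t,s)\le\sinh^2\theta\,\big(2\cosh(t-t^*)-2\big).\tag{10}$$
Replacing $t$ and $t^*$ by their absolute values preserves the left side and does not increase the right side. So we may assume $0\le t\le\theta$ and $t^*\ge0$.

If $t^*\le\theta$, the left side of (10) is
$$(\cosh t-\cosh t^*)^2=\sinh^2\!\Big(\frac{t+t^*}2\Big)E_i(v),$$
and (10) follows.

For $t^*\ge\theta$, the derivatives of the two sides with respect to $t^*$ are $2(\cosh\theta-\cosh t)\sinh t^*$ and $2\sinh^2\theta\,\sinh(t^*-t)$. The first is at most the second, because
$$\frac{\sinh(t^*-t)}{\sinh t^*}=\cosh t-\coth t^*\sinh t\ \ge\ \frac{\sinh(\theta-t)}{\sinh\theta}\ \ge\ \frac{\theta-t}{\sinh\theta}\ \ge\ \frac{\cosh\theta-\cosh t}{\sinh^2\theta}.$$
Since (10) holds at $t^*=\theta$, it holds for all larger $t^*$. ∎

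The next lemma describes a single iteration.

**Lemma 5.** *Let $\Psi$ and $\Psi'$ be the potential just before and just after step 2, both taken with the current set $N$ and threshold $s$. Then $\Psi'\le\Psi$. In a full iteration,*
$$\Psi'\le\beta(s)\Psi,\qquad \delta(x,z)\le4(1+s)\sqrt\Psi.$$

*Proof.* The solution of (7) has $q_S=\phi(p_S)$. Hence $\|p-p^*\|=\|q-q^*\|$ can be written as
$$\|q_N^+-q_N^*\|^2=\|q_N-q_N^*\|^2-\sum_{i=1}^nE_i(p_i).\tag{11}$$
The potential differs from $\|q_N-q^*_N\|^2$ by a term that step 2 does not change. Convexity and (11) therefore give $\Psi'\le\Psi$.

In a full iteration, Lemma 4(c) applies to every $i\in N$. With (11), it yields
$$\Psi'\le\big((1+s)^2-1\big)\sum_{i\in N}E_i(p_i)\le\big((1+s)^2-1\big)(\Psi-\Psi').$$
This is the stated contraction.

Finally, $x_iz_i-1$ is zero on $S$ and equals $q_i^2-(q_i^+)^2$ on $N$. By Lemma 4(a) and the triangle inequality,
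$$\delta(x,z)\le2(1+s)\|q_N-q_N^+\|\le2(1+s)\big(\sqrt\Psi+\sqrt{\Psi'}\big)\le4(1+s)\sqrt\Psi.\qquad∎$$

We now show that the same potential pays for the updates.

**Theorem 6.** *Assume (A1)–(A3), and run Algorithm 3 with admissible thresholds. When iterate $j$ is output, $|S|\le6\Gamma/s_j$, and at most $j+1+12\Gamma/s_j$ passes have been made. The iterate is linearly feasible and satisfies*
$$\delta(x^j,z^j)^2\le32(1+s_0)^2s_0\,\Gamma\prod_{l<j}\beta(s_l).\tag{12}$$
*It is strictly feasible whenever $\delta(x^j,z^j)<1$, and the iterates converge to $(x^*,y^*,z^*)$.*

*Proof.* Let $\Psi_0$ be the initial potential. Let $\Psi_{l+1}$ be the potential, at threshold $s_l$, just after step 2 of the iteration that outputs iterate $l$. Call the period in which the counter $j$ equals $l$ *stage $l$*.

Updating an index removes its term from the potential. At the start of a stage $l\ge1$, we first remove the terms of the newly updated indices at threshold $s_{l-1}$. We then lower the threshold in the remaining terms, which cannot increase them by Lemma 4(a). Let $\Lambda_l$ be the sum of all terms removed in stage $l$. Lemma 5 gives
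$$0\le\Psi_{l+1}\le\beta(s_l)(\Psi_l-\Lambda_l).$$
Since $\Psi_0\le2s_0\Gamma$ by Lemma 4(a), condition (9) implies
$$\Psi_l\le2s_0\Gamma\prod_{i<l}\beta(s_i)\le2s_l\Gamma,\qquad \Lambda_l\le\Psi_l-\Psi_{l+1}.\tag{13}$$
Together with Lemma 5, this proves (12).

Suppose that index $i$ is updated in stage $l\le j$ and removes a term $\psi$. Lemma 4(b), with $s'=s_l$, gives
$$1\le\frac{\psi}{s_l^2}+\frac{2(q_i^*-1)}{s_j}.$$
Sum this over $i\in S$, use (13), and sum by parts:
$$|S|\le\frac{2\Gamma}{s_j}+\sum_{l=0}^j\frac{\Psi_l-\Psi_{l+1}}{s_l^2}\le\frac{2\Gamma}{s_j}+\frac{\Psi_0}{s_0^2}+\sum_{l=1}^j\Psi_l\Big(\frac1{s_l^2}-\frac1{s_{l-1}^2}\Big).$$
Because $\Psi_l\le2s_l\Gamma$ and $s_l\le s_{l-1}$, the $l$-th term of the last sum is at most $4\Gamma(1/s_l-1/s_{l-1})$. Also $\Psi_0/s_0^2\le2\Gamma/s_0$. Thus $|S|\le6\Gamma/s_j$.

So far there have been $j+1$ full iterations, at most $|S|$ blocked iterations, and $|S|$ updates. Each costs one pass, which gives the count.

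If $\delta<1$, all products $x_iz_i$ are positive. So are all sums $x_i+z_i$, and hence $x,z>0$. Since $\beta(s_l)\le\beta(s_0)<1$, convergence of $x^j$ and $z^j$ follows from (12) and Lemma 1. Convergence of $y^j$ then follows from (A1). ∎

The theorem needs no knowledge of $\Gamma$, no starting point, and no compactness of the feasible set.

### 2.3. The rate of convergence

A lower threshold gives faster contraction at the price of more updates. The following choice balances the two.

**Theorem 7.** *Assume (A1)–(A3), let $\gamma\ge\max\{\Gamma,1\}$, and run Algorithm 3 with*
$$s_j=\frac{\gamma}{j+2\gamma^{2/3}}.\tag{14}$$
*For every $j\ge1$, iterate $j$ is obtained within $13j+25\gamma^{2/3}$ passes, and*
$$\delta(x^j,z^j)\le6\gamma\,\min\Big\{\beta(2\gamma/j)^{j/4},\ (6\gamma/j)^{j/2}\Big\}.\tag{15}$$
*Moreover, $(x^j,y^j,z^j)$ converges Q-superlinearly to $(x^*,y^*,z^*)$, or reaches it after finitely many iterations.*

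*Proof.* We have $s_0=\gamma^{1/3}/2$, and so $(1+s_j)^2\le1+2\gamma^{2/3}$. Therefore
$$\frac{s_{j+1}}{s_j}=1-\frac1{j+1+2\gamma^{2/3}}\ge\beta(s_j),$$
and the thresholds are admissible. Theorem 6 gives the number of passes.

The factor before the product in (12) is at most $36\gamma^2$, and $s_l\le\gamma/(l+1)$. At least $j/2$ of the indices $l<j$ thus have $s_l\le2\gamma/j$, which proves the first bound in (15). The second follows from
$$\prod_{l<j}\beta(s_l)\le\frac{(2\gamma)^j}{j!}\le\Big(\frac{6\gamma}{j}\Big)^j.$$

For the last assertion, take $j$ so large that $S$ no longer changes. All iterations are then full. For $i\in N$ we have $\phi(p_i^j)\le1+s_j\to1$, so $p_i^*=0$ and
$$|q_i^{j+1}-q_i^*|=\phi(p_i^j)-1\le\tfrac12(p_i^j-p_i^*)^2.$$
The iterates are bounded, so there is a $\lambda<1$ with $|q_i^{j+1}-q_i^*|\le\lambda|p_i^{j+1}-p_i^*|$ for $i\in S$. By (5),
$$(1-\lambda)\|p^{j+1}-p^*\|\le\tfrac12\|p^j-p^*\|^2.$$
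This proves the assertion, because $\|x^j-x^*\|^2+\|z^j-z^*\|^2=4\|p^j-p^*\|^2$ and $y^j-y^*$ is a linear function of $z^j-z^*$. ∎

### 2.4. Optimality of the rate

Any fixed matrix $A$ can be read in $m$ passes. A lower bound on the rate must therefore let the dimension grow, which is consistent with (15) holding in all dimensions.

We consider deterministic methods that receive $b$, $c$, $\mu$, $\hat\Theta$, the factorization, and a bound $\gamma\ge\Gamma$. In each pass, the method chooses $v\in\mathbb R^n$ and learns $Av$. It then chooses $w\in\mathbb R^m$ and learns $A^Tw$. All other computation is free, and the output $x$ need not be feasible. The model includes preconditioned conjugate gradients, rank-one updates of the factor, and quasi-Newton schemes built from these products.

**Theorem 8.** *Let $k\ge1$ be an integer, let $\gamma>0$, and put $s=\gamma/(24k)$. For every deterministic method that makes at most $k$ passes, there is an instance satisfying (A1)–(A3), with $m=6k$, $n=12k$, and $\Gamma\le\gamma$, on which the output has*
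$$\mathrm{err}(x)\ge10^{-5}\,k^{-2}(1+s)^{-9}\,\beta(s)^{k/2+1}.\tag{16}$$
*This remains true if the method is also given a point of the central path whose scaling is $\hat\Theta$.*

*Proof.* We may assume that exactly $k$ passes are made. We construct two instances that give the same answers to the method and whose solutions are far apart.

*Parameters.* Put
$$\tau=1+s,\quad \rho=\sqrt{\beta(s)},\quad \omega=\frac{1-\rho}2,\quad \eta=\frac{\rho\omega}{2k},\quad \xi=\frac{\eta\omega}{12k}.$$
Let $\sigma\in\mathbb R^n$ have $m$ entries $+1$ followed by $m$ entries $-1$. Let $\bar p=\tau\rho\sigma$ and $D_0=\rho\,\mathrm{diag}(\sigma)$. Then $\phi(\bar p)=\tau e$, and $D_0$ is the Jacobian of $\phi$ at $\bar p$.

Let $\mathcal B$ be the closed ball of radius $\eta$ about $\bar p$. Since $0<\phi''\le1$, for any $p,p'\in\mathcal B$ there is a diagonal matrix $D$ with
$$\phi(p')-\phi(p)=D(p'-p),\qquad\|D-D_0\|\le\eta,\qquad\|D\|\le1-\omega.\tag{17}$$
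The contraction mapping theorem then gives the following fact.

(F) Let $F(\cdot)=M(\phi(\cdot)-\lambda e)$ with $\|M\|\le1$, and let $\|F(p)-p\|=r$. If the closed ball of radius $r/\omega$ about $p$ lies in $\mathcal B$, it contains a fixed point of $F$.

*The instances.* We take
$$A=\frac1{\sqrt2}\sum_{l=1}^mf_l(u_l-u_l')^T,$$
where the $f_l$ form an orthonormal basis of $\mathbb R^m$ and the $u_l,u_l'$ together form one of $\mathbb R^n$. Then $AA^T=I$, and $R$ exchanges $u_l$ and $u_l'$. We call $(u_l,u_l',f_l)$ a *block*, and we choose the blocks while the method runs.

Let $p^0=\bar p+\xi(e_1-e_n)$. This vector is orthogonal to both $e$ and $\phi(p^0)$. The first block has $u_1=-e/\sqrt n$, $u_1'=p^0/\|p^0\|$, and any unit vector $f_1$. Let $\bar\phi$ be the mean of the entries of $\phi(p^0)$, and set
$$\lambda=\bar\phi+\|p^0\|/\sqrt n,\qquad c=\lambda e,\qquad b=-\lambda\sqrt{n/2}\,f_1,\qquad\mu=1,\qquad\hat\Theta=I.$$
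Whatever the later blocks are, $b=\lambda Ae$. Thus $(\lambda e,0,\lambda e)$ is the central point with parameter $\lambda^2$ and scaling $I$, and we give it to the method. By (5), a vector $p$ is the $p$-vector of the solution of (2) exactly when
$$p=R(\phi(p)-\lambda e).\tag{18}$$

*An invariant.* Let $V$ be the span of the vectors $u_l,u_l'$ chosen so far, and let $\Pi$ be the orthogonal projection onto $V$. The matrix $R\Pi$ is already determined. We maintain a point $p\in\mathcal B$ such that
$$p=R\Pi(\phi(p)-\lambda e),\qquad g:=(I-\Pi)\phi(p),\qquad r:=\|g\|>0.\tag{19}$$
By the choice of $\lambda$, the point $p^0$ satisfies the first equation. We have $\phi(p^0)=\tau e+\chi(e_1+e_n)$ with $\rho\xi\le\chi\le\xi$. Hence the initial value $r_0=\chi\sqrt{2-4/n}$ satisfies
$$\rho\xi\le r_0\le\sqrt2\,\xi.$$

We add blocks in two ways. In both, the new $f_l$ may be any unit vector orthogonal to the earlier ones.

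To *pad*, choose orthonormal $u_l,u_l'$ orthogonal to $V$ and $g$. Since $\phi(p)-\lambda e\in V+\mathrm{span}\{g\}$, this preserves (19) with the same $p$ and $g$.

To *advance*, choose unit vectors $h_+$ and $h_-$ that are orthogonal to $V$ and $g$ and are supported on the first and last $m$ coordinates, respectively. Put $h=(h_++h_-)/\sqrt2$, and add a block with $u_l=g/r$ and $u_l'=h$. Let $\Pi'$ be the new projection and $M=R\Pi'$. By construction,
$$\Pi'D_0h=0,\qquad\|D_0h\|=\rho.$$
The map in (F) sends $p$ to $p+rh$. Provided that the ball condition holds, which we verify below, it has a fixed point $p'=p+d$ with $\|d\|\le r/\omega$. This becomes the new point in (19).

By (17), $d=rh+MDd$. Since $MD_0h=0$,
$$d-rh=MD(d-rh)+rM(D-D_0)h,$$
and so $\|d-rh\|\le r\eta/\omega$. The new vector $g$ is
$$g'=(I-\Pi')Dd=rD_0h+(I-\Pi')\big[r(D-D_0)h+D(d-rh)\big].$$
Its norm $r'$ therefore satisfies
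$$|r'-\rho r|\le r\eta+(1-\omega)\frac{r\eta}{\omega}=\frac{\rho r}{2k}.\tag{20}$$

*Answering a pass.* Given $v$, pad so that $v\in V+\mathrm{span}\{g\}$, and then advance. Now $v\in V$, so $Av$ does not depend on later blocks. Given $w$, pad again, choosing the new $f_l$ so that $w$ lies in the span of the $f_l$ chosen so far. Then $A^Tw$ does not depend on later blocks either.

There is room for all these choices. At every advance, $\dim(V+\mathrm{span}\{g\})\le6k-1<m$. At every padding, this dimension is at most $6k+1\le n-2$. In total we use $3k+1\le m$ blocks.

By (20), the value $r_j$ after $j\le k$ advances satisfies
$$\tfrac12\rho^jr_0\le r_j\le2r_0.$$
We apply (F) in $k$ successive advances and once more for each final instance. The $k+1$ radii sum to at most $2(k+1)r_0/\omega<\eta/2$, and $\|p^0-\bar p\|<\eta/2$. By induction, every ball used lies in $\mathcal B$. After the last pass,
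$$r_k\ge\frac{\rho^{k+2}\omega^2}{48k^2}.\tag{21}$$

*Two completions.* Complete the list of blocks arbitrarily to obtain a first instance, with reflection $R^+$. Negate $u_l'$ in every block added during this completion to obtain a second instance. Its reflection $R^-$ equals $R^+$ on $V$ and $-R^+$ on $V^\perp$. Both instances agree with everything the method has seen.

For either instance, the map in (18) moves the final point $p$ by exactly $r_k$. By (F), the two solutions $p^+$ and $p^-$ lie in $\mathcal B$. Using (17), $\eta\le\rho$, and $2\rho\eta\le\rho^2/2\le s$, we find that both instances have
$$\Gamma\le ns+\sqrt n\,(\rho+\eta)\eta\le2ns=\gamma.$$

Let $a=\|p^+-p^-\|$. Equation (18) gives $(I-\Pi)p^\pm=\pm R^+(I-\Pi)\phi(p^\pm)$, and hence
$$\|(I-\Pi)(\phi(p^+)+\phi(p^-))\|\le a.$$
Since also $\|\phi(p^+)-\phi(p^-)\|\le a$, we obtain $\|(I-\Pi)\phi(p^+)\|\le a$. Subtracting (19) from (18) yields
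$$p^+-p=R^+\Pi(\phi(p^+)-\phi(p))+R^+(I-\Pi)\phi(p^+),$$
so $\|p^+-p\|\le a/\omega$. Consequently $r_k\le a+(1-\omega)a/\omega=a/\omega$.

The primal solutions are $x^\pm=\phi(p^\pm)+p^\pm$. Their entries are at most $3\tau$, and (17) gives
$$\|x^+-x^-\|\ge\omega a\ge\omega^2r_k.$$
The method returns the same $x$ on both instances. On one of them, therefore, $\mathrm{err}(x)\ge\omega^2r_k/(6\tau)$. Now (16) follows from (21) and $\omega\ge(1-\rho^2)/4=1/(4\tau^2)$. ∎

Let $K(\gamma,\varepsilon)$ be the least integer $k\ge1$ for which some deterministic method attains $\mathrm{err}(x)\le\varepsilon$ within $k$ passes on all instances, of all dimensions, that satisfy (A1)–(A3) and $\Gamma\le\gamma$.

**Theorem 9.** *There is an absolute constant $C_0$ such that, for $\gamma\ge1$, $0<\varepsilon\le(2\gamma)^{-C_0}$, and $L=\ln(1/\varepsilon)$,*
$$K(\gamma,\varepsilon)\asymp\gamma^{2/3}L^{1/3}+\frac{L}{\ln(2+L/\gamma)}.\tag{22}$$
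*Algorithm 3 with thresholds (14) attains this order. For fixed $\gamma\ge1$ and $\varepsilon\to0$,*
$$K(\gamma,\varepsilon)=(2+o(1))\frac{L}{\ln L}.\tag{23}$$

*Proof.* Define
$$G(k)=\begin{cases}k^3/\gamma^2,&0<k\le\gamma,\\ k\,(1+\ln(k/\gamma)),&k\ge\gamma.\end{cases}$$
The function $\ln(1/\beta(u))$ is continuous and positive. It is asymptotic to $u^{-2}$ as $u\to\infty$ and to $\ln(1/u)$ as $u\to0$. Thus
$$k\ln\frac1{\beta(2\gamma/k)}\asymp G(k)\asymp k\ln\frac1{\beta(\gamma/(24k))}.\tag{24}$$
The inverse $G^{-1}(L)$ equals $\gamma^{2/3}L^{1/3}$ for $L\le\gamma$ and has order $L/\ln(2+L/\gamma)$ for $L\ge\gamma$. In both ranges it has the order of the right side of (22). Since $G(k)/k$ increases, $G^{-1}(CL)\le C\,G^{-1}(L)$ for $C\ge1$.

For the upper bound, Lemma 1 shows that $\delta\le\varepsilon/3$ suffices. If $C_0\ge1$, then $L+\ln(18\gamma)=O(L)$. By (15) and (24), this accuracy is reached with $j=O(G^{-1}(L))$. The additional $25\gamma^{2/3}$ passes are of the same or smaller order.

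For the lower bound, let $k=K(\gamma,\varepsilon)$ and take logarithms in (16). Using (24), $1+s\le2\gamma$, and $\ln k\le\ln\gamma+G(k)$, we obtain
$$L\le C_1\big(\ln(2\gamma)+G(k)\big)$$
for an absolute constant $C_1\ge1$. With $C_0=2C_1$, this gives $G(k)\ge L/(2C_1)$ and proves (22).

Now fix $\gamma$. Since $\beta(s)\sim2s$ as $s\to0$, inequality (16) gives $L\le(\tfrac12+o(1))k\ln k$. This is the lower bound in (23).

For the upper bound in (23), choose a horizon $j$ and use the constant threshold $s=\gamma(\ln j)/j$. By Theorem 6, iterate $j$ costs at most $j+1+12j/\ln j=(1+o(1))j$ passes and has
$$\ln(1/\delta)\ge(\tfrac12-o(1))\,j\ln j.$$
Lemma 1 completes the proof. ∎

## 3. Implementation

Algorithm 3 solves (7) exactly. We now show that a computable tolerance is enough, and we bound the work needed to meet it.

The *inexact variant* keeps a number $T$, initially $2s_0$. In step 1 it accepts any linearly feasible triple with
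$$x_S,z_S>0,\qquad x_N+z_N=2q_N,\qquad\sum_{i\in S}(x_iz_i-1)^2\le T/2.\tag{25}$$
After a blocked iteration it replaces $T$ by $T/2$. After a full iteration with threshold $s$, it replaces $T$ by $\beta(s)T/2$.

**Theorem 10.** *Theorem 6 holds for the inexact variant with $\Gamma+1$ in place of $\Gamma$. Consequently, the pass count and the bound (15) of Theorem 7 hold for it whenever $\gamma\ge\Gamma+1$.*

*Proof.* For $i\in S$, the expression (6) is at least $-(x_iz_i-1)^2$. In place of (11), we thus have
$$\|q_N^+-q_N^*\|^2\le\|q_N-q_N^*\|^2-\sum_{i\in N}E_i(p_i)+T/2.$$
The proof of Lemma 5 gives $\Psi'\le\Psi+T/2$ in every iteration. In a full iteration it gives $\Psi'\le\beta(s)(\Psi+T/2)$ and
$$\delta^2\le T/2+16(1+s)^2(\Psi+T/2)\le16(1+s)^2(\Psi+T).$$
By the rule for changing $T$, Lemma 5 therefore holds for the potential $\Psi+T$. Its initial value is at most $2s_0(\Gamma+1)$, and the proof of Theorem 6 applies unchanged. ∎

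In a path-following method, the old scaling comes from a nearly central point. That point supplies both a bound on $\Gamma$ and a start for the reduced systems. The Newton analysis below is the usual short-step argument [19].

**Theorem 11.** *In the original variables, let $(\hat x,\hat y,\hat z)$ be a known strictly feasible triple with $\hat\Theta=\hat X\hat Z^{-1}$. Put $v_i=\sqrt{\hat x_i\hat z_i/\mu}$. Then*
$$\Gamma\le\frac{\|v-e\|^2}{2\min_iv_i}.\tag{26}$$
*Suppose also that $\|\hat X\hat Ze/\hat\mu-e\|\le1/4$ for some $\hat\mu\ge\mu$. For nonempty $S$, a triple satisfying (25) can be found from the one pass of Lemma 2 and*
$$O\Big(\sqrt{|S|}\,\ln\big(n(2+s_0)\hat\mu/\mu\big)+\ln\ln(4+1/T)\Big)$$
*Newton steps. Each step takes $O(|S|^3)$ operations and no pass. Assembling the triple takes $O(n|S|)$ operations.*

*Proof.* After scaling, $\hat x=\hat z=v$. Expanding $(x^*-v)^T(z^*-v)=0$ gives $2v^T(q^*-e)=\|v-e\|^2$. Since $q^*\ge e$, this proves (26).

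Consider the targets $x_iz_i=\nu$ on $S$ and $x_i+z_i=2\bar q_i$ on $N$. For a linearly feasible triple with $x_S,z_S>0$, define $\theta\ge0$ by
$$\theta^2=\sum_{i\in S}(x_iz_i/\nu-1)^2+\frac1\nu\sum_{i\in N}(x_i+z_i-2\bar q_i)^2,$$
and suppose that $\theta\le1/2$.

For the Newton step toward these targets, the vectors $d_x=\overline\Theta^{-1/2}\Delta x$ and $d_z=\overline\Theta^{1/2}\Delta z$ are orthogonal. They satisfy
$$\|d_x+d_z\|^2\le\frac{\nu\theta^2}{1-\theta}\le2\nu\theta^2.$$
Hence the vector of products $\Delta x_i\Delta z_i$ has norm at most $\nu\theta^2$. At step length $a\in[0,1]$, the product for $i\in S$ is
$$(1-a)x_iz_i+a\nu+a^2\Delta x_i\Delta z_i>0.$$
The full step therefore preserves positivity on $S$, meets the targets on $N$ exactly, and replaces $\theta$ by at most $\theta^2\le1/4$.

Start at $(\hat x,\hat y,\hat z)$ with $\nu=\hat\mu/\mu$ and $\bar q_N=v_N$. Multiplying or dividing $\nu$ by a factor between $1$ and $1+1/(5\sqrt{|S|})$ raises $\theta$ from at most $1/4$ to at most $\frac65\cdot\frac14+\frac15=\frac12$. Take one Newton step after each change of target, as follows.

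1. Raise $\nu$ by such factors until $\nu\ge24\|q_N-v_N\|^2$.
2. Replace $\bar q_N$ by $q_N$. This gives $\theta^2\le\frac1{16}+\frac16<\frac14$.
3. Lower $\nu$ to 1 by such factors.
4. Keep the targets fixed until quadratic convergence gives (25).

The number of steps follows from $\|q_N-v_N\|\le\sqrt n\,\big(1+s_0+2\sqrt{\hat\mu/\mu}\big)$.

Only the components in $S$ are needed during these steps. Linear feasibility links them through $p_S=p_S^\circ+R_{SS}q_S$, as in (8). Before the change of $\bar q_N$, we have $p_S^\circ=-R_{SS}v_S$. After it, $p_S^\circ$ is given by the pass of Lemma 2. Each Newton step is thus a linear system of order $O(|S|)$, and the stored vectors recover the final triple. ∎

## 4. Combined algorithm

We finally let the barrier parameter decrease, working in the original variables.

**Algorithm 12** (Path following with one factorization per barrier problem).

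Start with a strictly feasible triple and a parameter $\mu=\mu_0$ for which $\delta\le1/4$. Repeat the following steps.

1. Set $\hat\Theta\leftarrow XZ^{-1}$ and factor $A\hat\Theta A^T$.
2. Set $\mu\leftarrow\mu/2$.
3. Run the inexact variant of Algorithm 3 with thresholds (14) and $\gamma=n$. Take its first output with $\delta\le1/4$ as the new triple.

**Corollary 13.** *Assume (A1) and a starting triple as above. Each round of Algorithm 12 uses one factorization and $O(n^{2/3}\ln^{1/3}n)$ passes, and its systems (8) have $O(n^{2/3}\ln^{1/3}n)$ unknowns. After $t$ rounds, the triple is strictly feasible and $x^Tz\le\frac54n\mu_02^{-t}$.*

*Proof.* In each round $3/2\le v_i^2\le5/2$, so (26) gives $\Gamma\le n/7$. Thus $\gamma=n\ge\Gamma+1$, and Theorem 10 applies. By (15) and (24), $\delta\le1/4$ is reached with $j=O(n^{2/3}\ln^{1/3}n)$. The same theorem bounds the passes and $|S|$ and gives strict feasibility. Finally, $\delta\le1/4$ implies $x_iz_i\le\frac54\mu$ for all $i$. ∎

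We do not claim that this corollary is optimal. Theorem 8 concerns accurate centering, which may be harder than reducing the duality gap.

## 5. Conclusion

For strictly feasible primal and dual programs, one factorization is enough to solve a barrier problem at a global superlinear rate that depends only on the mismatch of the scaling. Where [17] gives an asymptotic rate, Theorem 7 gives a bound at every iteration and counts all products with $A$, solves with the old factor, and updates. For $\varepsilon\le(2\gamma)^{-C_0}$, Theorem 9 shows that no deterministic method improves this dimension-free count by more than a constant factor.

The optimal count at lower accuracy, and the optimal count for randomized methods, are not determined here. We have run no numerical experiments, so the practical cost of the reduced systems and the effect of rounding errors remain to be studied.
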